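\documentclass[reqno,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{property}{Property}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Ti}{T_{\infty}}
\newcommand{\Mh}{\widehat{M}}

\begin{document}

\title{\Large Lower Bounds on Span and False Sharing Delay\\
for Cache-Efficient Fork-Join Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves lower bounds on the parallel running time of cache-efficient
algorithms when, as in false sharing, writes to a common block of $B$ words must
take turns. The bounds hold for every scheduler and every number of processors.
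They apply to race-free binary fork-join algorithms whose variables are global or
stack allocated.

First, for $B\le n^{1-\varepsilon}$, every classical $n\times n$ matrix multiply
algorithm that is cache-optimal for all tall caches is shown to have span
$\Omega(\log^2 n)$ and running time $\Omega(\log^2 n+B\log n)$. When misses and
steals have constant cost, an algorithm tuned to one cache size can run in time
$O(\log n+B)$. Thus cache obliviousness costs a factor of $\log n$.

In addition, a trade-off between cache misses and running time is proved for the
butterfly FFT and for deterministic sorting of indivisible keys. For
$\log n\le B\le\sqrt n$, cache optimality at the single cache size $B^2$ forces
running time $\Omega(B\log n/\log B)$.

Finally, for constant miss and steal costs, these results match the critical path
bounds in Cole and Ramachandran's analysis of randomized work stealing with false
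sharing. In the stated ranges, those bounds cannot be improved by a better
analysis, a better scheduler, or another cache-optimal algorithm in these classes.
\end{abstract}

\section{Introduction}

A fork-join algorithm is usually judged by its work, its span, and the number of
cache misses in its sequential execution. Randomized work stealing (RWS) turns
bounds on these quantities into bounds on parallel time~\cite{BL99} and on
parallel cache misses~\cite{ABB02,FS06}. The cache miss bounds have since been
extended to general schedulers~\cite{CR17b} and sharpened for many
algorithms~\cite{GNS22}.

These quantities do not capture false sharing, the delay that arises when
processors write to different words of one block. Cole and
Ramachandran~\cite{CR11} incorporated this delay in the analysis of RWS. In their
bounds the span is replaced by a longer critical path, which depends on the block
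size $B$. For the cache-oblivious matrix multiply algorithm of span $O(\log^2n)$,
the path gains a term $B\log n$. For their FFT~\cite{CR12} and
sorting~\cite{CR17a} algorithms, it gains a term $B\log n/\log B$.

It is natural to ask whether these terms belong to the algorithms or to the
problems. Writing the output accounts for only a single term $B$. False sharing on
intermediate results can be removed by giving each word a block of its own, and a
matrix product can be computed in span $O(\log n)$ with no intermediate arrays.
However, both of these remedies increase the number of cache misses.

In this paper, we show that such an increase is unavoidable. A cache-efficient
algorithm must pack the values that it will need later into few blocks, and filling
a block takes $\Omega(B)$ time however many processors take part. The main work is
to show that these delays add up, and cannot be overlapped in a pipeline. For
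matrix multiply, the same argument shows that span $\Omega(\log^2 n)$ is necessary
for cache obliviousness, even on a machine with no false sharing.

The closest earlier lower bound is due to Goodrich, Jacob and
Sitchinava~\cite{GJS21}, who proved that the butterfly needs span
$\Omega(\log n\log\log n)$ in the binary fork-join model without atomic
operations. That result involves neither caches nor blocks. For matrix multiply in
this model, the known cache-oblivious algorithms achieve span
$O(\log^2n)$~\cite{BG18,CR11}, while the span lower bounds we know of exceed
$\Omega(\log n)$ only if space is restricted~\cite{ACD20}. Brodal and
Fagerberg~\cite{BF03} separated cache-oblivious from cache-aware algorithms by
their numbers of misses; in our separation the two incur the same number of misses,
up to a constant factor, and differ in parallel time. We are not aware of an
earlier lower bound that relates cache efficiency to false sharing delay for these
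problems.

Several of our tools are standard. Cutting a computation into intervals and
applying the Loomis--Whitney inequality~\cite{LW49} follows Hong and
Kung~\cite{HK81} and Irony, Toledo and Tiskin~\cite{ITT04}. The counting argument
for sorting is a variant of that of Aggarwal and Vitter~\cite{AV88}. Charging for
queued writes follows the QRQW model~\cite{GMR98}, with blocks in place of words.

\section{Computation Model}
\label{sec:model}

We follow~\cite{CR11}. The computation on a given input is a series-parallel dag.
It is built from single nodes by sequencing, $G_1;G_2$, and by the parallel
construct $(\mathit{fork};(G_1\,\|\,G_2));\mathit{join}$. Each node reads at most
two words and writes at most one; registers count as local variables. The work $W$
is the number of nodes, and the span $\Ti$ is the number of nodes on a longest
path. We write $u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$.
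Logarithms are to base 2.

The expression for the dag gives a binary \emph{parse tree}. Its leaves are the
nodes of the dag, and its internal vertices are \emph{series} or \emph{parallel}
vertices. The parent of a parallel vertex is always a series vertex. The
\emph{sequential execution} runs the leaves from left to right. Note that
$u\prec v$ exactly when $u$ is to the left of $v$ and their lowest common ancestor
is a series vertex.

\begin{definition}
A \emph{task} is the set of leaves in a subtree of the parse tree. The two children
of a series vertex are \emph{partners}. A \emph{chain} is a sequence of disjoint
tasks in which every node of each task precedes, under $\prec$, every node of the
next.
\end{definition}

\begin{observation}
\label{obs:chain}
\emph{(i)} If $\sigma$ and $\tau$ are disjoint tasks, and $u\prec v$ for one pair
$u\in\sigma$, $v\in\tau$, then this holds for all such pairs.
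\emph{(ii)} For any node $u$, the tasks whose partners contain $u$, together with
$\{u\}$, can be ordered to form a chain.
\emph{(iii)} The spans of the tasks in a chain sum to at most $\Ti$.
\end{observation}

For (i), all the pairs have the same lowest common ancestor. For (ii), of any two
of these tasks, one lies in the partner of the other. For (iii), longest paths in
the tasks can be joined into one path.

We consider algorithms with the following two properties.

\begin{property}[Race freedom]
\label{prop:race}
If two nodes access the same variable and one of them writes it, then they are
ordered by $\prec$.
\end{property}

\begin{property}[Storage]
\label{prop:storage}
Variables are grouped in \emph{segments}. The global variables, including the input
and output, form one segment. The start node of a procedure call may declare one
further segment, of any size, which is released when the call returns. A segment
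occupies a fixed range of consecutive addresses. The range may depend on the
execution, but the offsets of the variables within it do not.
\end{property}

Property~\ref{prop:storage} describes the execution stacks of~\cite{CR11}, and it
allows any amount of padding. In the sequential execution, the calls open at one
time are nested, so their start nodes lie on a path. Hence at most
\[
R=\Ti+1
\]
segments exist at one time in that execution. We do not need the limited access,
balance or top-dominance conditions of~\cite{CR11}, nor any bound on work or space.

\subsection{Cache Misses and Block Delays}

Memory is divided into blocks of $B$ words. We let $Q(M)$ be the number of misses in
the sequential execution, with an initially empty cache of $\lfloor M/B\rfloor$
blocks and optimal replacement. An algorithm may depend on $B$.

For parallel executions, our lower bounds make one assumption about the machine.

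\begin{property}[Exclusive writes]
\label{prop:excl}
Each node takes at least one time unit. A write holds its block for at least one
time unit, during which no other write to that block proceeds.
\end{property}

The invalidation protocol of~\cite{CR11} has this property, in whatever order it
serves competing requests. The resulting delay can be read off the dag, as follows.

\begin{definition}
The \emph{density} $d(\tau)$ of a task $\tau$ is the largest number of distinct
variables written by $\tau$ that lie within $B$ consecutive words of one segment;
it is $1$ if $\tau$ writes nothing. The \emph{block span} $\Lambda$ is the maximum,
over all chains, of the sum of the densities of the tasks in the chain.
\end{definition}

\begin{lemma}
\label{lem:time}
$\Lambda\ge\Ti$, and every execution takes time at least $\Lambda/2$, for any
scheduler and any number of processors.
\end{lemma}
\begin{proof}
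The nodes on a path form a chain, which gives the first claim. In any execution,
the variables that define $d(\tau)$ lie in at most two blocks, so $\tau$ lasts for
at least $d(\tau)/2$ time units. The tasks of a chain run one after another.
\end{proof}

\subsection{The Main Results}
\label{sec:results}

We first recall the upper bounds. Let $p$ be the number of processors, $b$ the cost
of a cache miss, and $s\ge b$ the cost of a steal. Let $D_b$ be the largest cost of
the reads and writes on one path in any execution, in units of $b$. Theorems 6.2
and 6.3 of~\cite{CR11} show, for the algorithms considered there, that with high
probability RWS spends total time $O(psh)$ on steals, where
$h=O(\Ti+\frac bsD_b)$; we omit a factor that controls the failure probability.
For $b,s=O(1)$, the values obtained in~\cite[Section 7]{CR11} are
\begin{align}
h&=O(\log^2n+B\log n) &&\text{for matrix multiply (MM)},\label{eq:crmm}\\
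h&=O(\log n\log\log n+B\log n/\log B) &&\text{for FFT and sorting}.\label{eq:crfft}
\end{align}
We prove four results.

\medskip\noindent
1. \emph{A lower bound for classical MM} (Theorem~\ref{th:mm}). Suppose that
$Q(M)\le\lambda n^3/(B\sqrt M)$ for all $M$ in a range
$[M_0,M_1]\subseteq[B^2,n^2]$, where $\lambda\ge2$ and
$K=\log(M_1/M_0)\ge200\log\lambda$. Then
\[
\Ti=\Omega\left(\frac{K\log M_1}{\log\lambda}\right)
\qquad\text{and}\qquad
\Lambda=\Omega\left(\frac{BK}{\lambda^2\log^4\lambda}\right).
\]
For an optimal cache-oblivious algorithm and $B\le n^{1-\varepsilon}$, these are the
two terms of~(\ref{eq:crmm}).

\medskip\noindent
2. \emph{A trade-off for the butterfly FFT and for deterministic sorting of
indivisible keys} (Theorem~\ref{th:fft}). For every cache size $M\ge B$,
\[
Q(M)\cdot\Lambda=\Omega\left(\frac{n\log^2n}{\log^2(M\Ti)}\right),
\]
where for sorting we assume $Q(M)\le n/8$. For cache-optimal algorithms and
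$\log n\le B\le\sqrt n$, this matches~(\ref{eq:crfft}).

\medskip\noindent
3. \emph{Algorithms that complement the MM bound}
(Lemmas~\ref{lem:upper} and~\ref{lem:pad}). The span bound is tight up to an
additive $O(\log n)$, once $\lambda$ and $M_0/B^2$ exceed suitable constants, and
the exponent 2 of $\lambda$ is best possible. For a single tall cache, optimal cache
cost is compatible with span $O(\log n)$ and, if $b,s=O(1)$, with running time
$O(\log n+B)$.

\medskip\noindent
4. \emph{Consequences for RWS} (Theorem~\ref{th:rws}). Every algorithm has
$s\Ti+bD_b=\Omega(\Lambda)$, and for $p\ge2W$ every execution spends time
$\Omega(p\Lambda)$ on steals.

\medskip
Our unit of time is one write. Thus the results determine the dependence
of~(\ref{eq:crmm}) and~(\ref{eq:crfft}) on $n$ and $B$, but not the best dependence
on $b$ and $s$. Also, they concern the critical path; they do not bound the number
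of successful steals.

\section{Bounding the Live Data}
\label{sec:live}

This section and the next two refer to the sequential execution. An
\emph{interval} is a set of nodes that are consecutive in this execution. Every task
is an interval. We let $f(I)$ be the number of distinct blocks accessed by an
interval $I$.

\begin{definition}
A node of $I$ is \emph{live for $I$} if the value it writes is read by a node after
$I$ or is the final value of an output. The number of such nodes is $v(I)$.

A \emph{trail} is a sequence of nodes, each of which writes a value that is read by
the next, and the last of which writes the final value of an output.
\end{definition}

By Property~\ref{prop:race}, the nodes of a trail are ordered by $\prec$.

\begin{lemma}
\label{lem:live}
Let $I$ be an interval.
\begin{enumerate}
\item[\emph{(i)}] With a cache of size $M$, $I$ incurs at least $f(I)-M/B$ misses.
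Hence disjoint intervals $I_1,\dots,I_q$ satisfy $\sum_k f(I_k)\le Q(M)+qM/B$.
\item[\emph{(ii)}] A trail that meets $I$ contains a node that is live for $I$.
\item[\emph{(iii)}] $v(I)\le Bf(I)$.
\item[\emph{(iv)}] If $I$ is contained in a task $\tau$, then
$v(I)\le(f(I)+R)\,d(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), at most $M/B$ blocks are in cache when $I$ begins. For (ii), take the last
node of the trail in $I$.

When $I$ ends, the values written by its live nodes are all still stored. They
occupy distinct addresses in the $f(I)$ blocks accessed by $I$, which gives (iii).
They also lie in at most $R$ segments. The blocks are disjoint address ranges, as
are the segments, so at most $f(I)+R$ block-segment pairs intersect. Each
intersection contains at most $d(\tau)$ variables written by $\tau$. This gives (iv).
\end{proof}

\section{Analysis of Matrix Multiply}
\label{sec:mm}

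We compute $Z=XY$ for $n\times n$ matrices, where $n$ is a power of 2.

\begin{definition}
An MM algorithm is \emph{classical} if for each triple $(\alpha,\beta,\gamma)$ it
has a separate node, called a \emph{product}, that multiplies a copy of
$x_{\alpha\beta}$ by a copy of $y_{\beta\gamma}$, together with a trail from this
node to the output $z_{\alpha\gamma}$. Trails to different outputs must be disjoint.
The \emph{label} of the product, and of the nodes on its trail, is
$(\alpha,\gamma)$.
\end{definition}

The sums may be formed in any order, and the matrices may have any layout. Copying
and recomputation are allowed; we fix one product and one trail for each triple.

\begin{lemma}
\label{lem:lw}
If $a$ products in an interval $I$ have $L$ distinct labels, then
$a\le Bf(I)\sqrt L$.
\end{lemma}
\begin{proof}
Each entry of $X$ used by these products has a copy, at the start of $I$, at an
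address that $I$ accesses. So at most $Bf(I)$ entries of $X$ are used, and likewise
for $Y$. By the Loomis--Whitney inequality~\cite{LW49}, the squared size of a finite
set of triples is at most the product of the sizes of its three projections onto
pairs of coordinates.
\end{proof}

For the rest of this section we assume that $\lambda\ge2$, and that
\begin{equation}
\label{eq:hyp}
\begin{gathered}
B^2\le M_0\le M_1\le n^2,\qquad K=\log(M_1/M_0)\ge200\log\lambda,\\
Q(M)\le\frac{\lambda n^3}{B\sqrt M}\quad\text{for all } M\in[M_0,M_1].
\end{gathered}
\end{equation}

The proof has three steps. We show that the partial sum containing a typical
product is rewritten at many different time scales. We charge the rewrites at each
scale to tasks, in such a way that the charges for all the scales together are
bounded by the cost of a chain. We then show that the charged tasks have large span
and large density.

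\subsection{Time Scales}

Let $N=n^3$. Cut the sequential execution into $N$ intervals with one product in
each, and number them $0,\dots,N-1$. Let $\pos(u)$ be the number of the interval
containing $u$. The \emph{distance} from $u$ to a later node $u'$ is
$\pos(u')-\pos(u)$. The intervals of \emph{scale} $j$ are
\[
I_{j,k}=\{u: k2^j\le\pos(u)<(k+1)2^j\}.
\]
We write $\avg_k$ for the average over $0\le k<N/2^j$; for larger $k$, $I_{j,k}$ is
empty.

We will examine scale $j$ using a cache of size $m_j=(\lambda2^j)^{2/3}$. Call $j$
\emph{admissible} if $\sqrt{M_0M_1}\le m_j\le M_1$. For admissible $j$,
\begin{equation}
\label{eq:mj}
m_j\ge B^22^{K/2}\ge\lambda^{100}.
\end{equation}
Also $1\le2^j\le N$, so $2^j$ divides $N$. By Lemma~\ref{lem:live}(i),
\begin{equation}
\label{eq:foot}
\avg_k f(I_{j,k})\le\frac{\lambda2^j}{B\sqrt{m_j}}+\frac{m_j}B=\frac{2m_j}B.
\end{equation}

The next lemma says that a set of products with few labels in each interval is
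small.

\begin{lemma}
\label{lem:few}
Let $j$ be admissible, and let $U$ be a set of products whose members in $I_{j,k}$
have $L_k$ distinct labels. Then
$|U|/N\le\left(4\lambda^2\,(\avg_kL_k)/m_j\right)^{1/3}$.
\end{lemma}
\begin{proof}
Let $\ell=2^j$ and $a_k=|U\cap I_{j,k}|$. Since $a_k\le\ell$, Lemma~\ref{lem:lw}
gives $a_k\le\ell^{1/3}(Bf(I_{j,k}))^{2/3}L_k^{1/3}$. By H\"older's inequality
and~(\ref{eq:foot}), $(\avg_ka_k)^3\le4\ell m_j^2\avg_kL_k$. Now use
$|U|/N=(\avg_ka_k)/\ell$ and $\ell^2=m_j^3/\lambda^2$.
\end{proof}

\begin{definition}
A product $u$ is \emph{$j$-active} if its trail has a node whose distance from $u$
lies in $[2^{j+1},2^{j+2})$. The fraction of the products that are $j$-active is
$\phi_j$.
\end{definition}

An algorithm can skip some scales. It cannot skip many in a row, because it would
have too many partial sums to keep. Let $g=\lceil6\log\lambda\rceil+23$, and note
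that $g\le30\log\lambda$.

\begin{lemma}
\label{lem:active}
If $j$ and $j+g$ are admissible, then $\phi_j+\phi_{j+1}+\dots+\phi_{j+g-1}\ge1/2$.
\end{lemma}
\begin{proof}
Let $U$ be the set of products that are active at none of these $g$ scales. It
suffices to show that $|U|\le N/2$.

Call a node \emph{lasting} if it is live for the interval of scale $j+g$ that
contains it. By Lemma~\ref{lem:live}(iii) and~(\ref{eq:foot}), there are at most
$2m_{j+g}N/2^{j+g}$ lasting nodes.

Let $u\in U\cap I_{j,k}$, and let $u'$ be the last node on its trail at distance
less than $2^{j+1}$ from $u$; possibly $u'=u$. The next node on the trail, if there
is one, is at distance at least $2^{j+g+1}$ from $u$, and hence at distance more
than $2^{j+g}$ from $u'$. So $u'$ is lasting. It has the label of $u$, and it lies
in $I_{j,k}\cup I_{j,k+1}\cup I_{j,k+2}$.

Thus the number $L_k$ of labels in $U\cap I_{j,k}$ is at most the number of lasting
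nodes in these three intervals. Consequently,
\[
\avg_kL_k\le3\cdot\frac{2^j}N\cdot\frac{2m_{j+g}N}{2^{j+g}}=6\cdot2^{-g/3}m_j.
\]
By Lemma~\ref{lem:few}, $|U|/N\le(24\lambda^22^{-g/3})^{1/3}$. This is at most
$1/2$, as $2^{g/3}\ge192\lambda^2$.
\end{proof}

\subsection{The Charging Scheme}

Let $J_{j,k}=I_{j,k}\cup\dots\cup I_{j,k+4}$. The \emph{cut} of a series vertex is
the first node of its right child.

\begin{definition}
$\Sigma_{j,k}$ is the set of tasks $\sigma$ such that $\sigma$ is a child of a
series vertex whose cut lies in $J_{j,k}$, and the partner of $\sigma$ contains at
least $2^j$ products.
\end{definition}

In the usual recursive algorithm, a typical such task is a matrix addition, and its
partner consists of the eight recursive calls that precede it.

\begin{lemma}
\label{lem:meet}
The trail of each $j$-active product in $I_{j,k}$ meets $\sigma\cap J_{j,k}$ for
some $\sigma\in\Sigma_{j,k}$.
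\end{lemma}
\begin{proof}
Let $u$ be the product, and let $u'$ be a node of its trail at a distance in
$[2^{j+1},2^{j+2})$. Both nodes lie in $J_{j,k}$. As $u\prec u'$, their lowest common
ancestor is a series vertex, with $u$ in its left child and $u'$ in its right child.
Its cut comes after $u$ and no later than $u'$, so it lies in $J_{j,k}$.

The two children together contain every node from $u$ to $u'$, and hence at least
$2^{j+1}$ products. One child therefore contains at least $2^j$ products. Let
$\sigma$ be the other child. Then $\sigma\in\Sigma_{j,k}$, and $\sigma$ contains $u$
or $u'$.
\end{proof}

The following lemma is what rules out pipelining between the scales.

\begin{lemma}
\label{lem:charge}
Let $\mu$ be a nonnegative function on tasks whose sum over every chain is at most
$\Gamma$. Let $\delta_{j,k}=\sum_{\sigma\in\Sigma_{j,k}}\mu(\sigma)$ and
$\delta_j=\avg_k\delta_{j,k}$. Then $\sum_j\delta_j\le10\,\Gamma$, where the sum is
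over the admissible scales.
\end{lemma}
\begin{proof}
For a child $\sigma$ of a series vertex, let $w(\sigma)$ be the number of products
in its partner. For each $j$, $\sigma$ belongs to at most five sets $\Sigma_{j,k}$,
and it belongs to none unless $2^j\le w(\sigma)$. Hence
\[
\sum_j\delta_j\le\frac5N\sum_\sigma\mu(\sigma)\sum_{j\ge0:\,2^j\le w(\sigma)}2^j
\le\frac{10}N\sum_\sigma\mu(\sigma)w(\sigma).
\]
The last sum equals the sum, over the $N$ products $u$, of the total value of $\mu$
on the tasks whose partners contain $u$. By Observation~\ref{obs:chain}(ii), each
product contributes at most $\Gamma$.
\end{proof}

\subsection{Bounding the Span and the Block Span}

\begin{theorem}
\label{th:mm}
Let $\lambda\ge2$. A classical MM algorithm that has Properties~\ref{prop:race}
and~\ref{prop:storage} and satisfies~\emph{(\ref{eq:hyp})} has
\[
\Ti=\Omega\left(\frac{K\log M_1}{\log\lambda}\right)
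\qquad\text{and}\qquad
\Lambda=\Omega\left(\frac{BK}{\lambda^2\log^4\lambda}\right).
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
The admissible scales are consecutive integers, and there are at least $3K/4-1$ of
them. So we can choose at least $(3K/4-2)/g-1\ge K/(60\log\lambda)$ disjoint
\emph{groups} of $g$ consecutive scales, to each of which Lemma~\ref{lem:active}
applies. Let $L_{j,k}$ be the number of distinct labels among the $j$-active
products in $I_{j,k}$.

\medskip\noindent
{\bf The span.}
Apply Lemma~\ref{lem:charge} with $\mu(\sigma)$ equal to the span of $\sigma$, and
$\Gamma=\Ti$. A task has at most two start nodes, and out-degrees are at most 2, so
$\sigma$ has at most $2(2^{\mu(\sigma)}-1)$ nodes. Trails with different labels are
disjoint, so Lemma~\ref{lem:meet} gives
\[
L_{j,k}\le\sum_{\sigma\in\Sigma_{j,k}}2\,(2^{\mu(\sigma)}-1)\le2\cdot2^{\delta_{j,k}}.
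\]

First consider the intervals with $\delta_{j,k}\le\frac12\log m_j$. They have
$L_{j,k}\le2\sqrt{m_j}$. By Lemma~\ref{lem:few} and~(\ref{eq:mj}), their $j$-active
products make up a fraction at most
$(8\lambda^2/\sqrt{m_j})^{1/3}\le2\lambda^{-16}\le1/(4g)$ of all the products. By
Markov's inequality, the other intervals make up a fraction at most
$2\delta_j/\log m_j\le4\delta_j/\log M_1$ of the intervals of scale $j$. Therefore
\[
\phi_j\le\frac1{4g}+\frac{4\delta_j}{\log M_1}.
\]
By Lemma~\ref{lem:active}, the $\delta_j$ in each group sum to at least
$\frac1{16}\log M_1$. Summing over the groups and using Lemma~\ref{lem:charge} gives
the bound on $\Ti$.

\medskip\noindent
{\bf The block span.}
As $\Lambda\ge\Ti$, we may suppose that $\Ti\le BK$. Then, by~(\ref{eq:mj}),
$R\le BK+1\le B2^{K/2}\le m_j/B$ for every admissible $j$. Fix such a $j$, and let
$\ell=2^j$ and $F_k=f(J_{j,k})+R$. By~(\ref{eq:foot}), $\avg_kF_k\le11m_j/B$.

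Now apply Lemma~\ref{lem:charge} with $\mu=d$ and $\Gamma=\Lambda$. Each set
$\sigma\cap J_{j,k}$ is an interval contained in $\sigma$. By Lemma~\ref{lem:meet}
and Lemma~\ref{lem:live}(ii) and (iv),
\[
L_{j,k}\le\sum_{\sigma\in\Sigma_{j,k}}v(\sigma\cap J_{j,k})\le F_k\,\delta_{j,k}.
\]
Let $a_k$ be the number of $j$-active products in $I_{j,k}$. By Lemma~\ref{lem:lw},
$a_k\le BF_k^{3/2}\delta_{j,k}^{1/2}$. Since also $a_k\le\ell$, we have
$a_k\le(\ell B)^{1/2}F_k^{3/4}\delta_{j,k}^{1/4}$. H\"older's inequality now gives
\[
(\phi_j\ell)^4=(\avg_ka_k)^4\le\ell^2B^2\left(\frac{11m_j}B\right)^3\delta_j
=\frac{11^3\lambda^2\ell^4}B\,\delta_j.
\]
Thus $\delta_j\ge\phi_j^4B/(11^3\lambda^2)$. By Lemma~\ref{lem:active} and
convexity, the $\phi_j^4$ in each group sum to at least $1/(16g^3)$. So the
$\delta_j$ in each group sum to $\Omega(B/(\lambda^2\log^3\lambda))$. Summing over
the groups and using Lemma~\ref{lem:charge} gives the bound on $\Lambda$.
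\end{proof}

Recall that $\Theta(n^3/(B\sqrt M))$ misses is optimal for $M\le n^2$~\cite{HK81},
and that one algorithm attains this bound for all tall caches~\cite{FLPR99}.

\begin{corollary}
\label{cor:mm}
Let $\varepsilon>0$ and $c\ge1$ be constants, and let $B\le n^{1-\varepsilon}$.
Suppose that a classical MM algorithm with Properties~\ref{prop:race}
and~\ref{prop:storage} has $Q(M)=O(n^3/(B\sqrt M))$ for all $M\in[cB^2,n^2]$. Then
$\Ti=\Omega(\log^2n)$ and $\Lambda=\Omega(\log^2n+B\log n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:mm} with $\lambda=O(1)$ and
$K\ge2\varepsilon\log n-\log c$, and recall that $\Lambda\ge\Ti$.
\end{proof}

\begin{remark}
The span bound does not use Property~\ref{prop:storage}, so it holds with any form
of memory allocation. It also holds when $B=1$.
\end{remark}

\section{Analysis of FFT and Sorting}
\label{sec:fft}

For these problems one cache size suffices, since a typical value has to leave the
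cache many times. We fix $M\ge B$, and write $Q=Q(M)$ and $\Mh=15M\Ti^2$.

We begin by cutting the computation into pieces. Unlike the intervals in a
sequential lower bound, the pieces must be tasks, so that those met by a trail form
a chain.

\begin{lemma}
\label{lem:pieces}
A computation that accesses more than $\Mh$ addresses can be partitioned into tasks
$\tau_1,\dots,\tau_q$ such that $Bf(\tau_i)\le\Mh$ for each $i$, and
$\sum_i(f(\tau_i)+R)\le2Q$.
\end{lemma}
\begin{proof}
Let $\theta=4\Ti(M/B+R)$. Call a task \emph{heavy} if it incurs more than $\theta$
misses, and \emph{light} otherwise. By Lemma~\ref{lem:live}(i), a light task $\tau$
has
\[
Bf(\tau)\le B\theta+M\le5\Ti(M+BR)\le\Mh.
\]
So the whole computation is heavy. Single nodes are light. Let
$\tau_1,\dots,\tau_q$ be the maximal light tasks, from left to right.

By Observation~\ref{obs:chain}, a leaf of the parse tree has fewer than $\Ti$ series
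ancestors. It has no more parallel ancestors than series ancestors. Thus the
internal vertices occur at fewer than $2\Ti$ depths, and at each depth at most
$Q/\theta$ of them are heavy. Each $\tau_i$ is a child of a heavy vertex, so
$q\le4\Ti Q/\theta=Q/(M/B+R)$. By Lemma~\ref{lem:live}(i),
$\sum_i(f(\tau_i)+R)\le Q+q(M/B+R)\le2Q$.
\end{proof}

We call the $\tau_i$ \emph{pieces}. A piece of high density delays the trails that
pass through it, while a piece of low density incurs many misses for each of them.

\begin{lemma}
\label{lem:cs}
Suppose that a random trail contains each given node with probability at most $1/n$,
and that the expected number of pieces it meets is $r$. Then $Q\Lambda\ge nr^2/2$.
\end{lemma}
\begin{proof}
Let $\pi_i$ be the probability that the trail meets $\tau_i$. By
Lemma~\ref{lem:live}(ii) and (iv),
$\pi_i\le v(\tau_i)/n\le(f(\tau_i)+R)\,d(\tau_i)/n$. Hence
$\sum_i\pi_i/d(\tau_i)\le2Q/n$.

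By Observation~\ref{obs:chain}(i), the pieces met by any one trail form a chain.
Hence $\sum_i\pi_i\,d(\tau_i)\le\Lambda$. The Cauchy--Schwarz inequality gives
$r^2=(\sum_i\pi_i)^2\le2Q\Lambda/n$.
\end{proof}

\paragraph{FFT}
A \emph{butterfly FFT algorithm} evaluates the $n$-input butterfly network. Each
data value is one word, and belongs to one vertex of the network. The inputs and
outputs belong to the input and output vertices. A node can produce a value for a
vertex in two ways: from one value for the same vertex (by copying it, or scaling it
by a twiddle factor), or from values for the vertex's two predecessors.
Recomputation is allowed.

\begin{lemma}
\label{lem:fft}
For a butterfly FFT algorithm with $n>\Mh$, the hypothesis of Lemma~\ref{lem:cs}
holds with $r\ge\log n/(4\log\Mh)$.
\end{lemma}
\begin{proof}
Choose an output uniformly at random, and trace its value back to an input. At each
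node that combines two values, follow one of them uniformly at random. The nodes
visited form a trail. The corresponding path in the butterfly passes through any
given vertex with probability $1/n$, so the trail contains any given node with
probability at most $1/n$. Further, given the output, the input reached is uniform.

Fix the output; this determines the last piece met. For each piece met, going
backwards, record the address from which the earliest trail node in that piece reads
the value being followed. There are at most $\Mh$ choices. That value was present
when the piece began. So the piece and the address determine either an input, or the
node that wrote the value and hence the next piece.

The possible records therefore form a tree of degree at most $\Mh$, each leaf of
which determines an input. Let $x=\log n/(2\log\Mh)$. At most $\Mh^x=\sqrt n$ leaves
have depth at most $x$. So with probability at least $1-1/\sqrt n\ge1/2$, the trail
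meets more than $x$ pieces.
\end{proof}

\paragraph{Sorting}
We consider deterministic algorithms for \emph{indivisible keys}. Each key occupies
one word and is moved only by copying, from an input array to a separate output
array, both at fixed addresses. The algorithm may inspect the keys in any way. Here
$Q$, $\Ti$ and $\Lambda$ denote worst case values over the $n!$ orderings of a fixed
set of distinct keys. The proofs of Lemmas~\ref{lem:pieces} and~\ref{lem:cs} use
these quantities only as upper bounds, so they apply to each input.

\begin{lemma}
\label{lem:sort}
For such a sorting algorithm with $n>\Mh$ and $Q\le n/8$, there is an input on which
the hypothesis of Lemma~\ref{lem:cs} holds with $r\ge\log n/(8\log\Mh)$.
\end{lemma}
\begin{proof}
The copy operations that take a key to its output position form a trail, and the $n$
trails are disjoint. We choose one of them uniformly at random. For each key and
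each piece $\tau_i$ met by its trail, define a \emph{move}. It consists of $i$, the
address from which the first trail node in $\tau_i$ reads the key, and the address
to which the last trail node in $\tau_i$ writes it. Let $H\ge n$ be the largest
number of moves on any input. On that input $r=H/n$, so it remains to bound $H$.

An execution accesses at most $Q$ blocks. Name them by integers in $\{1,\dots,Q\}$,
using fixed names for the blocks of the input and output arrays, and write each
address as a name and an offset. The \emph{outline} of an execution lists, for each
piece in turn, the names of the blocks that it accesses. As
$\sum_i(f(\tau_i)+1)\le2Q$, the outline can be written, with separators and padding,
as a string of length $2Q$ over $Q+2$ symbols. So there are at most
$(Q+2)^{2Q}\le n^{n/4}$ outlines.

Given the outline, there are at most $\sum_i(Bf(\tau_i))^2\le V$ possible moves,
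where $V=2QB\Mh$. In particular, $H\le V$. Since $H\ge8Q$, the number of sets of at
most $H$ moves is at most $(eV/H)^H\le(B\Mh)^H\le\Mh^{2H}$.

Finally, the set of moves determines the permutation performed. For between two
pieces the $n$ trails hold their keys at distinct addresses, and the moves of the
next piece say how these addresses change. Hence
$n^{n/2}\le n!\le n^{n/4}\Mh^{2H}$, and so $H\ge n\log n/(8\log\Mh)$.
\end{proof}

\begin{theorem}
\label{th:fft}
Let $M\ge B$. Every butterfly FFT algorithm with Properties~\ref{prop:race}
and~\ref{prop:storage} satisfies
\[
Q(M)\cdot\Lambda=\Omega\left(\frac{n\log^2n}{\log^2(M\Ti)}\right).
\]
The same holds for every deterministic algorithm with these properties that sorts
indivisible keys and has $Q(M)\le n/8$.
\end{theorem}
\begin{proof}
Note that $\log\Mh=O(\log(M\Ti))$. If $n>\Mh$, the bound follows from
Lemmas~\ref{lem:cs}--\ref{lem:sort}. Otherwise, it suffices to show that
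$Q\Lambda\ge n$. The $n$ outputs lie in at most $Q$ blocks of the global segment, so
the whole computation has density at least $n/Q$.
\end{proof}

\begin{corollary}
\label{cor:fft}
Let $\log n\le B\le\sqrt n$. A butterfly FFT algorithm, or a deterministic algorithm
for sorting indivisible keys, that has Properties~\ref{prop:race}
and~\ref{prop:storage} and has $Q(B^2)=O(\frac nB\frac{\log n}{\log B})$, has
$\Lambda=\Omega(B\log n/\log B)$.
\end{corollary}
\begin{proof}
As $\Lambda\ge\Ti$, we may suppose that $\Ti\le B\log n\le B^2$. Then
$\log(B^2\Ti)\le4\log B$. Also $Q(B^2)=O(n/\log B)$, which is at most $n/8$ for
large $n$. Now apply Theorem~\ref{th:fft}.
\end{proof}

In this range of $B$, the term $B\log n/\log B$ dominates~(\ref{eq:crfft}). The same
proof applies if $B^2$ is replaced by any cache size that is polynomial in $B$.

\section{Algorithm Runtimes}
\label{sec:runtimes}

\subsection{Upper Bounds for Matrix Multiply}

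An execution is \emph{eager} if it has as many processors as it can use, starts each
forked task at once, and gives every segment fresh blocks of its own. In this
subsection we take $b,s=O(1)$ and use the invalidation protocol. Thus an access to a
block takes time $O(1+x)$, where $x$ is the number of writes to that block by nodes
that can run in parallel with it. By Lemma~\ref{lem:time}, an upper bound on the
eager time is also an upper bound on $\Lambda$, up to a factor of 2.

The following algorithm is a variant of the usual recursive one, which keeps only
some of its levels.

\begin{lemma}
\label{lem:upper}
Let $cB^2\le M_0\le M_1\le n^2$, where $c$ is a sufficiently large constant. Let
$K=\log(M_1/M_0)$, and let $\kappa\ge2$ be a power of $2$. There is a classical MM
algorithm with Properties~\ref{prop:race} and~\ref{prop:storage} that has
$W=O(n^3)$, has $Q(M)=O(\kappa^{5/2}n^3/(B\sqrt M))$ for all $M\in[M_0,M_1]$, and
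has
\[
\Ti=O\left(\log n+\frac{K\log M_1}{\log\kappa}\right),\qquad
\text{eager time } O\left(\Ti+B+\frac{BK}{\log\kappa}\right).
\]
\end{lemma}
\begin{proof}
We use the bit interleaved layout, in which each quadrant of a matrix is stored
contiguously and recursively. Let $\nu_1$ be the largest power of 2 that is at most
$\sqrt{M_0/c}$. Let $\nu_i=\kappa^{i-1}\nu_1$ for $i<r$, where $r-1$ is the last
index for which this is at most $\sqrt{M_1}$, and let $\nu_r=n$. Then
$r=O(1+K/\log\kappa)$. A call at level $i$ multiplies $\nu_i\times\nu_i$ matrices.

A level 1 call computes its outputs in parallel, each by a balanced summation tree,
and writes each output once. A call at level $i>1$, with $t=\nu_i/\nu_{i-1}$,
declares $t$ temporary $\nu_i\times\nu_i$ matrices, and fills them by $t^3$ parallel
calls at level $i-1$. It then transposes this $t\times\nu_i^2$ array into a second
segment, so that the $t$ terms of each output are adjacent. Finally, it sums them in
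parallel by balanced trees, and writes each output once. For the transposition we
use the recursive algorithm of~\cite{FLPR99}, with its two calls in parallel. On $x$
words it has span $O(\log x)$ and, with a tall cache, incurs $O(1+x/B)$ misses. The
summation is a scan, and has the same bounds.

Level 1 performs $O(n^3)$ work, and level $i>1$ performs $O(n^3/\nu_{i-1})$. Level
$i$ adds $O(1+\log\nu_i)$ to the span. This gives $W$ and $\Ti$. Each matrix entry
is written once, and no block of a matrix is read while it can be written. Every
other segment has constant size and receives $O(1)$ writes. A path contains at most
two matrix writes for each level, and each takes time $O(B)$. This gives the eager
time.

It remains to bound $Q(M)$. A level 1 call fits in the cache. A call at level $i<r$
uses $O(\kappa\nu_i^2)$ words in $O(1)$ contiguous ranges, so it fits if
$c\kappa\nu_i^2\le M$. Let $i<r$ be the largest level such that $i=1$ or
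$c\kappa\nu_i^2\le M$. Then $\nu_i=\Omega(\sqrt M/\kappa^{3/2})$. The calls at level
$i$ incur $(n/\nu_i)^3\cdot O(\kappa\nu_i^2/B)=O(\kappa n^3/(B\nu_i))$ misses in
all. Each level $i'>i$ adds $O(n^3/(B\nu_{i'-1}))$ misses, and these terms decrease
geometrically.
\end{proof}

On taking $\kappa=\lambda^{\Theta(1)}$, we see that the span bound of
Theorem~\ref{th:mm} is tight up to an additive $O(\log n)$, provided $M_0\ge cB^2$
and $\lambda$ exceeds a suitable constant. On taking $M_0=M_1$ and $\kappa=2$, we
obtain the following.

\begin{corollary}
\label{cor:aware}
For each $M\in[cB^2,n^2]$ there is a classical MM algorithm with
$Q(M)=O(n^3/(B\sqrt M))$, span $O(\log n)$, and eager time $O(\log n+B)$.
\end{corollary}

By Corollary~\ref{cor:mm}, both the span and the time grow by a factor of
$\Omega(\log n)$ if the algorithm has to be optimal without knowing $M$, for every
$B\le n^{1-\varepsilon}$.

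Padding, in the spirit of the gapping technique of~\cite{CR12}, trades cache misses
for block delays.

\begin{lemma}
\label{lem:pad}
In the setting of Lemma~\ref{lem:upper}, let $\rho$ be a power of $2$ that divides
$B$, with $M_1\le n^2/\rho$. For a suitable layout of the matrices, there is a
classical MM algorithm with $Q(M)=O(\sqrt\rho\,n^3/(B\sqrt M))$ for all
$M\in[M_0,M_1]$, and with eager time $O(\log n+K\log M_1+B+BK/\rho)$.
\end{lemma}
\begin{proof}
Group the rows of $X$ and the columns of $Y$ into \emph{records} of $\rho$ words.
Define the product of two records to be their inner product, computed by a balanced
tree. Then $Z$ consists of $\rho^2$ tiles, each the product of two
$(n/\rho)\times(n/\rho)$ matrices of records. Compute the tiles in parallel by
Lemma~\ref{lem:upper} with $\kappa=2$, storing each entry of a temporary or result
matrix in a record of its own.

Measured in records, the block size is $B/\rho$ and the cache size is $M/\rho$, and
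the hypotheses of that lemma hold. The number of misses is
\[
\rho^2\cdot O\left(\frac{(n/\rho)^3}{(B/\rho)\sqrt{M/\rho}}\right)
=O\left(\frac{\sqrt\rho\,n^3}{B\sqrt M}\right),
\]
and the eager time is $O(\log n+K\log M_1+(K+1)B/\rho)$. Copying the tiles to the
unpadded output takes time $O(\log n+B)$ and incurs $O(\rho n^2/B)$ misses. This is
within the bound, as $M\le n^2/\rho$.
\end{proof}

Here $\lambda=O(\sqrt\rho)$. When $K\ge\rho$ and $B\ge\rho\log n$, the eager time is
$O(BK/\rho)$. So the factor $\lambda^2$ in Theorem~\ref{th:mm} cannot be replaced by
a smaller power of $\lambda$.

\subsection{Runtimes under RWS}

We now return to the quantities bounded in~\cite{CR11}, with arbitrary
$s\ge b\ge1$.

\begin{theorem}
\label{th:rws}
Consider an algorithm with Properties~\ref{prop:race} and~\ref{prop:storage}, on a
machine with Property~\ref{prop:excl}.
\begin{enumerate}
\item[\emph{(i)}] With $p\ge2W$ processors, every execution under RWS spends total
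time at least $p\Lambda/4$ on steal attempts.
\item[\emph{(ii)}] $s\Ti+bD_b=\Omega(\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), at least $p/2$ processors never execute a node. They attempt steals
throughout the execution, which lasts for at least $\Lambda/2$ time units by
Lemma~\ref{lem:time}.

For (ii), take enough processors, and an execution in which the choice of victims
causes the top task of every nonempty queue to leave it within $O(s)$ time. Form a
path by walking back from the final node, always to the predecessor that finished
last. At each moment, some node of this path is computing, accessing memory, being
stolen, or waiting on a queue. When it is waiting on a queue, the top task of that
queue was created by a fork that encloses the node, and every such fork lies on the
path. Each fork is thus responsible for $O(s)$ waiting time. So the execution takes
time $O(s\Ti+bD_b)$, and Lemma~\ref{lem:time} applies.
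\end{proof}

Together with Corollaries~\ref{cor:mm} and~\ref{cor:fft}, this shows that for
$b,s=O(1)$ the bounds~(\ref{eq:crmm}) and~(\ref{eq:crfft}) are optimal among all the
algorithms, and for all the block sizes, covered by those corollaries. Moreover, if
such an algorithm has span $o(\Lambda)$, then $D_b=\Omega(\Lambda)$, so the delay is
spent waiting for shared blocks.

\end{document}
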